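# On the integrality gap of Dirichlet convex sets: a counterexample, an exact criterion and sharp bounds for quadratic cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kocuk and Morán Ramírez state that a convex mixed-integer program has a finite integrality gap if its feasible region is $P\cap X$, where $P$ is a Dirichlet convex set and $X$ is a convex set whose interior contains a mixed-integer point of $P$. We show that this is false, even for the Lorentz cone and a half-space, and we characterize the convex sets $P$ for which the conclusion holds. We then consider pure integer programs over a cone $\mathbf K\subseteq\mathbb R^n$, $n\ge3$, defined by an integral quadratic form of signature $(1,n-1)$. Every such cone is Dirichlet, but the conclusion holds for it if and only if the form has no nontrivial integer zero, which never happens for $n\ge5$. If $X$ contains the ball of radius $\epsilon\le1$ around the apex and no nonzero integer point of the boundary of $\mathbf K$, we bound the gap by $C(\epsilon^{-(2n-3)}\|\alpha\|+\epsilon^{-(n-1)}|\vartheta_{MIP}|)$. Here $\alpha$ is the objective vector, $\vartheta_{MIP}$ is the integer optimal value, and $C$ depends only on $\mathbf K$. Both exponents are optimal for every such cone.

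## 1 Introduction

### 1.1 Integrality gaps of Dirichlet convex sets

Let $\mathbb M=\mathbb Z^{n_1}\times\mathbb R^{n_2}$ and $n=n_1+n_2$. For $\alpha\in\mathbb R^n$ and a convex set $\mathcal S\subseteq\mathbb R^n$ that meets $\mathbb M$, put
$$\vartheta_{MIP}(\mathcal S)=\inf\{\alpha^Tx: x\in\mathcal S\cap\mathbb M\},\qquad \vartheta(\mathcal S)=\inf\{\alpha^Tx:x\in\mathcal S\}.$$
When $\vartheta_{MIP}(\mathcal S)$ is finite, the *integrality gap* is $\mathbf{IG}(\mathcal S)=\vartheta_{MIP}(\mathcal S)-\vartheta(\mathcal S)$. The set $\mathcal S$ has the *finiteness property* if its gap is finite for every $\alpha$ with $\vartheta_{MIP}(\mathcal S)>-\infty$.

Rational polyhedra have this property [10], and so do convex sets with a point of $\mathbb M$ in their interior [12]. Kocuk and Morán [8] proposed a common generalization, based on a notion from [11]. A convex set $P$ is *Dirichlet* if, for all $z\in P\cap\mathbb M$, all recession directions $r$ of $P$ and all $\gamma\ge0$, the half-line $\{z+\lambda r:\lambda\ge\gamma\}$ comes arbitrarily close to $P\cap\mathbb M$. To state their result, we give its conclusion a name.

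**Definition 1.** A convex set $P$ is *stable at* $z\in P\cap\mathbb M$ if $P\cap X$ has the finiteness property for every convex set $X$ with $z\in\operatorname{int}(X)$. It is *stable* if it is stable at every $z\in P\cap\mathbb M$.

Proposition 1 of [9] asserts that every Dirichlet convex set is stable. It is drawn from Theorem 2.12 of [8] (Theorem 4 in the arXiv version), which makes the same assertion for closed $X$. Dirichlet sets are one of three classes for which [9] claims a finite gap, and the only one for which it gives no estimate.

The assertion is false. In both examples below, $\mathbb M=\mathbb Z^3$, $X=\mathbb R^3$ and $\alpha=e_1$.

**Example 1.** Let $P=\{x: x_1^2\le x_2x_3,\ x_2\ge0,\ 0\le x_3\le 1/2\}$. Its recession cone is generated by the integer vector $e_2$, so $P$ is Dirichlet. All of its integer points have $x_1=0$, while $(-k,2k^2,1/2)\in P$ for every $k$. Hence $\mathbf{IG}(P)=+\infty$.

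This is a variant of a set from [12], reproduced as Example 2 in [9], which is a counterexample for the same reason. To our knowledge, the conflict has not been pointed out. The next example fails for a different reason.

**Example 2.** Let $P=\{(s,\sqrt2s,t):t\ge s^2\}$. Its recession cone is generated by $e_3$, so $P$ is Dirichlet. Its integer points have $s=0$, and again $\mathbf{IG}(P)=+\infty$.

### 1.2 Our results

We determine how far the conclusion of [9, Proposition 1] can be extended, and how large the gap can be for quadratic cones.

- **An exact criterion** (Section 2). A convex set is stable at $z$ if and only if it satisfies two conditions along each rational subspace through $z$ (Theorem 1). The conditions exclude the phenomena in Examples 1 and 2. Bounded sets, rational polyhedra and closed strictly convex sets satisfy them (Corollary 1). The strong duality theorem that [8] derives from its Theorem 2.12 uses only the first two of these classes, so it is unaffected.

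- **Sharp bounds for rational quadratic cones** (Section 3, pure integer case, $n\ge3$). These cones are Dirichlet, although they have irrational extreme rays, a case left aside after Corollary 1 in [9]. They are stable exactly when their boundary contains no nonzero integer point (Corollary 2). When $X$ avoids such points and contains a ball of radius $\epsilon$ around the apex, we bound the gap with optimal exponents (Theorem 2). In particular, if the apex is the only feasible integer point, the worst-case gap grows with exponent $2n-3$ in $1/\epsilon$. For rational polyhedral cones, the exponent is at most $n-1$ (Remark 2).

Section 3 borrows two ideas from Diophantine approximation on quadrics [4, 6, 7]: rescaling the lattice by isometries of the form, and observing that short lattice vectors must be zeros of the form. Those papers approximate by rational points *on* the quadric. We need integer points anywhere in the cone, within a prescribed small distance of a ray.

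### 1.3 Notation and basic facts

Norms are Euclidean, and $B(x,r)$ is the closed ball. The map $\pi:\mathbb R^n\to\mathbb R^{n_1}$ is the projection onto the integer coordinates. A subspace is *rational* if it has the form $W=W_1\times\mathbb R^{n_2}$ with $W_1$ spanned by integer vectors. For a nonempty set $Y$, let
$$\operatorname{bar}(Y)=\{\alpha:\ \inf_{x\in Y}\alpha^Tx>-\infty\}.$$
The finiteness property then reads $\operatorname{bar}(\mathcal S\cap\mathbb M)=\operatorname{bar}(\mathcal S)$. We use the following classical facts.

- **(F1)** If $Y$ and $X$ are convex and $Y\cap\operatorname{int}(X)\ne\emptyset$, then $\operatorname{bar}(Y\cap X)=\operatorname{bar}(Y)+\operatorname{bar}(X)$ [13, Corollary 16.4.1].

- **(F2)** If a convex set $Y\subseteq\mathbb R^k$, $k\ge1$, has nonempty interior containing no point of a full-rank lattice $\Gamma$, then some nonzero vector of the dual lattice is bounded on $Y$ as a linear functional. For compact $Y$, Khinchine's flatness theorem [1, Chapter VII] gives such a vector along which the width of $Y$ is at most a constant depending on $k$. In general, apply this to increasing compact truncations of the closure of $Y$. They contain a common ball, so only finitely many dual vectors occur.

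- **(F3)** Let $\Gamma$ be a full-rank lattice in a space $V$ of dimension $k\ge2$. Call $\tau\in V\setminus\{0\}$ *badly approximable* if
$$\inf_{p\in\Gamma\setminus\{0\}}\|p\|^{1/(k-1)}\operatorname{dist}(p,\mathbb R\tau)>0.$$
Such vectors exist [14, Chapter II]. They are dense in $V$, because the property is preserved by invertible linear maps that are rational with respect to $\Gamma$.

## 2 Convex sets with finite integrality gap

### 2.1 An exact criterion

We begin with a version of [12, Proposition 4.5] that requires an interior point only in the integer coordinates.

**Lemma 1.** *Let $W$ be a rational subspace and let $\mathcal S\subseteq W$ be convex. If the interior of $\pi(\mathcal S)$ relative to $W_1$ contains an integer point, then $\mathcal S$ has the finiteness property.*

*Proof.* After a translation, the integer point is $0$. Choose $\delta>0$ and a bounded set $Y\subseteq\mathcal S$ with $\pi(Y)\supseteq B(0,\delta)\cap W_1$. By Dirichlet's approximation theorem, there is an $N$ such that every vector of $W_1$ has a multiple, by some $j\in\{1,\dots,N\}$, within $\delta/2$ of $\mathbb Z^{n_1}\cap W_1$.

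Given $x\in\mathcal S$, apply this to $\pi(x)/(2N)$. We obtain $\theta\in[1/(2N),1/2]$ and $p\in\mathbb Z^{n_1}\cap W_1$ with $\|p-\theta\pi(x)\|\le\delta/2$. Pick $y\in Y$ with $(1-\theta)\pi(y)=p-\theta\pi(x)$. Then $\theta x+(1-\theta)y\in\mathcal S\cap\mathbb M$, and so
$$\theta\,\alpha^Tx\ge\vartheta_{MIP}(\mathcal S)-\sup_{y\in Y}|\alpha^Ty|.$$
Since $\theta\ge1/(2N)$, a finite $\vartheta_{MIP}(\mathcal S)$ gives a lower bound on $\alpha^Tx$ independent of $x$. ∎

Stability is invariant under translations by $\mathbb M$, so it suffices to characterize it at the origin.

**Theorem 1.** *Let $P\subseteq\mathbb R^n$ be a convex set containing $0$. The following are equivalent.*

1. *$P$ is stable at $0$.*
2. *$P\cap(W+B(0,\delta))$ has the finiteness property for every rational subspace $W$ and every $\delta>0$.*
3. *Every rational subspace $W$ satisfies both of the following:*
   - *(a) $\operatorname{bar}(P\cap W)=\operatorname{bar}(P)+W^\perp$;*
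   - *(b) $\pi(P\cap W)$ has nonempty interior relative to $W_1$, or there is a nonzero integer vector $c\in W_1$ such that $c^T\pi(x)$ is bounded on $P\cap W$.*

*Proof.* Clearly 1 implies 2.

Assume 2 and fix $W$. The orthogonal projection of $\mathbb M$ onto $W^\perp$ is discrete. Hence, for small $\delta$, the set $X=W+B(0,\delta)$ satisfies $X\cap\mathbb M=W\cap\mathbb M$. Using 2, (F1) and $\operatorname{bar}(X)=W^\perp$, we get
$$\operatorname{bar}(P\cap W)\subseteq\operatorname{bar}(P\cap W\cap\mathbb M)=\operatorname{bar}(P\cap X)=\operatorname{bar}(P)+W^\perp\subseteq\operatorname{bar}(P\cap W).$$
All these sets are therefore equal, which proves (a).

Suppose that $\pi(P\cap W)$ has empty interior in $W_1$. It is convex and contains $0$, so its integer points span a proper subspace of $W_1$. Let $c\in W_1$ be a nonzero integer vector orthogonal to them. Then $\pm(c,0)\in\operatorname{bar}(P\cap W\cap\mathbb M)=\operatorname{bar}(P\cap W)$, which proves (b).

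Now assume 3. Let $X$ be convex with $0\in\operatorname{int}(X)$, let $\mathcal S=P\cap X$, and let $\alpha\notin\operatorname{bar}(\mathcal S)$. Choose a rational subspace $W$ of least dimension with $\alpha\notin\operatorname{bar}(\mathcal S\cap W)$.

We claim that there is no nonzero integer $c\in W_1$ with $c^T\pi(x)$ bounded on $\mathcal S\cap W$. Otherwise $W'=\{x\in W:c^T\pi(x)=0\}$ is a smaller rational subspace. By minimality, (F1) and (a) for $W'$,
$$\alpha\in\operatorname{bar}(\mathcal S\cap W')=\operatorname{bar}(X)+\operatorname{bar}(P)+W^\perp+\mathbb R\,(c,0).$$
Each of the four summands lies in $\operatorname{bar}(\mathcal S\cap W)$. This contradicts the choice of $W$ and proves the claim.

By the claim, the second alternative in (b) fails, so $\pi(P\cap W)$ has nonempty interior in $W_1$. Since $0\in P\cap\operatorname{int}(X)$, the sets $P\cap W$ and $\mathcal S\cap W$ have the same span. Thus $\pi(\mathcal S\cap W)$ also has nonempty interior in $W_1$. This interior contains an integer point: this is trivial if $W_1=\{0\}$, and follows from the claim and (F2) otherwise. Lemma 1 gives $\alpha\notin\operatorname{bar}(\mathcal S\cap W\cap\mathbb M)$, and hence $\alpha\notin\operatorname{bar}(\mathcal S\cap\mathbb M)$. ∎

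Example 1 violates (a) for $W=\{x:x_3=0\}$, and Example 2 violates (b) for $W=\mathbb R^3$.

**Remark 1.** Every stable set is Dirichlet. Given $z$ and a recession direction $r\neq0$, take $X=z+\mathbb R_+r+B(0,\epsilon)$ and $\alpha=-r$. Then $\vartheta(P\cap X)=-\infty$, so $P\cap X$ contains points of $\mathbb M$ arbitrarily far along the ray.

### 2.2 Examples of stable sets

Four families of Dirichlet sets are listed in [9]. Examples 1 and 2 belong to the fourth, namely closed sets whose recession cone is generated by integer vectors. The other three families are stable.

**Corollary 1.** *Bounded convex sets, rational polyhedra and closed strictly convex sets are stable.*

*Proof.* The bounded case is trivial. In the other cases, translate the given point of $P\cap\mathbb M$ to $0$ and fix a rational subspace $W$.

For a polyhedron, (a) is linear programming duality. If its constraint matrix is rational, the span of $P\cap W$ is defined by rational equations. The projection of this span is either $W_1$ or orthogonal to a nonzero integer vector of $W_1$, which gives (b).

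If $P$ is closed and strictly convex, then either $W$ meets $\operatorname{int}(P)$ or $P\cap W=\{0\}$. In both cases (b) is clear. In the first case, (a) is (F1). In the second, the closed convex set $P\cap(W+B(0,1))$ has no nonzero recession direction and is therefore bounded. Then (F1) gives $\operatorname{bar}(P)+W^\perp=\mathbb R^n$, which is (a). ∎

It is natural to try to bound the gap in terms of the radius of a ball around $z$ inside $X$. Stability alone places no limit on the growth of such a bound.

**Example 3.** Let $F:(0,1]\to\mathbb R$ be any function. Using a continued fraction with rapidly growing partial quotients, choose an irrational $\xi\in(0,1)$ with infinitely many fractions $a/b\in(\xi,1)$ satisfying
$$\frac1{2(a-b\xi)}\ge F\Big(\frac1{4b}\Big).$$
The cone $P=\{x\in\mathbb R^2:0\le x_2\le\xi x_1\}$ is stable for $\mathbb M=\mathbb Z^2$. Indeed, (a) holds for all polyhedra, and (b) holds for every full-dimensional convex set in the plane.

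The strip $X=\{x:|ax_1-bx_2|\le1/2\}$ contains $B(0,\epsilon)$ for $\epsilon=1/(4b)$. Its integer points lie on the line $ax_1=bx_2$, which meets $P$ only at $0$. For $\alpha=-e_1$, we obtain $\mathbf{IG}(P\cap X)=1/(2(a-b\xi))\ge F(\epsilon)$.

## 3 The integrality gap over rational quadratic cones

Throughout this section, $\mathbb M=\mathbb Z^n$ and $n\ge3$. Let $Q$ be a quadratic form with integer coefficients and signature $(1,n-1)$. The set $\{x:Q(x)\ge0\}$ is the union of two opposite closed convex cones, and we call either of them a *rational quadratic cone* $\mathbf K$. The Lorentz cone is the basic example.

**Definition 2.** A convex set $X$ is *$\epsilon$-admissible* for $\mathbf K$ if it contains $B(0,\epsilon)$ and contains no nonzero integer point of $\partial\mathbf K$.

The second requirement is automatic if $Q$ has no nontrivial integer zero. For every other $Q$, the proof of Corollary 2 shows that it cannot be dropped from the theorem below.

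**Theorem 2.** *Let $\mathbf K\subseteq\mathbb R^n$, $n\ge3$, be a rational quadratic cone. There are constants $C,c>0$, depending only on $\mathbf K$, such that the following hold for $\mathcal S=\mathbf K\cap X$.*

1. *If $0<\epsilon\le1$, $X$ is $\epsilon$-admissible and $\vartheta_{MIP}(\mathcal S)>-\infty$, then*
$$\mathbf{IG}(\mathcal S)\le C\left(\epsilon^{-(2n-3)}\|\alpha\|+\epsilon^{-(n-1)}|\vartheta_{MIP}(\mathcal S)|\right).$$
2. *For a sequence of values $\epsilon\to0$, there are a bounded $\epsilon$-admissible $X$ and a unit vector $\alpha$ with $\mathcal S\cap\mathbb Z^n=\{0\}$ and $\mathbf{IG}(\mathcal S)\ge c\,\epsilon^{-(2n-3)}$.*
3. *For every sufficiently small $\epsilon$, there are bounded $\epsilon$-admissible sets $X$ and unit vectors $\alpha$ for which $\mathbf{IG}(\mathcal S)$ is arbitrarily large and at least $c\,\epsilon^{-(n-1)}|\vartheta_{MIP}(\mathcal S)|$.*

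Parts 2 and 3 show that neither exponent in part 1 can be lowered, however much the other coefficient is increased as a function of $\epsilon$.

We prove the theorem in convenient coordinates. Write points as $(t,s,y)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, and let
$$q(t,s,y)=2ts-\|y\|^2,\qquad \mathbf L=\{(t,s,y):q(t,s,y)\ge0,\ t\ge0,\ s\ge0\}.$$
An invertible linear map takes $Q$ to $q$, $\mathbf K$ to $\mathbf L$, and $\mathbb Z^n$ to a lattice $\Lambda$ on which $q$ is integer-valued. It changes lengths by bounded factors, so it suffices to work with $\mathbf L$ and $\Lambda$.

Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form with $\langle w,w\rangle=q(w)$. It satisfies $|\langle w,w'\rangle|\le\|w\|\|w'\|$, and $2\langle w,w'\rangle\in\mathbb Z$ for $w,w'\in\Lambda$.

### 3.1 An upper bound

The main step is a one-sided form of Dirichlet's theorem, in which the approximating point must lie in the cone.

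**Lemma 2.** *There is a constant $C_0$, depending only on $n$ and $\det\Lambda$, with the following property. If $0<\epsilon\le1$, $x\in\mathbf L$ and $\|x\|\ge C_0\epsilon^{-(2n-3)}$, then there are a nonzero $w\in\mathbf L\cap\Lambda$ and $\theta\in[0,1/2]$ such that $\|w-\theta x\|\le\epsilon/2$ and*
$$q(w)=0\quad\text{or}\quad\theta\ge\epsilon^{n-1}/C_0.$$

*Proof.* Orthogonal maps fixing $(1,1,0)$ preserve $q$, $\mathbf L$ and $\det\Lambda$. We may thus assume that $x=(D,s_0,0)$ with $0\le s_0\le D$, so that $D\ge\|x\|/\sqrt2$. We take $C_0\ge2$, so $D\ge1$. Put
$$\rho=\sqrt{(s_0+\epsilon/2)/D},\qquad u=(1/\rho,\rho,0),\qquad\ell=D\rho.$$
Then $\rho\le2$, $\ell\ge\sqrt{D\epsilon/2}$ and $\ell u=x+(0,\epsilon/2,0)$.

Consider the points
$$w=\beta u+(0,\gamma,y),\qquad|\gamma|\le\min\{\epsilon/8,\rho/4\},\quad\|y\|\le\epsilon/8.\tag{1}$$
They satisfy
$$q(w)=2\beta(\beta+\gamma/\rho)-\|y\|^2.\tag{2}$$
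If $0\le\beta\le\ell/2$, then $\theta=\beta/\ell$ lies in $[0,1/2]$, and
$$\|w-\theta x\|\le\theta\epsilon/2+\epsilon/8+\epsilon/8\le\epsilon/2.\tag{3}$$

Let $E$ be the symmetric convex body of points (1) with $|\beta|\le1/4$. By (2), $|q|<1$ on $E$. The volume of $E$ is at least a constant times $\epsilon^{n-2}\min\{1,\epsilon/\rho\}$. Hence there is a positive integer $N$ with $N\operatorname{vol}(E/2)>\det\Lambda$ and
$$N\le C_1\epsilon^{-(n-2)}\max\{1,\rho/\epsilon\}\le2C_1\epsilon^{-(n-1)},$$
where $C_1$ depends only on $n$ and $\det\Lambda$. For $C_0$ large, the hypothesis on $\|x\|$ gives both
$$\ell\ge\sqrt{D\epsilon/2}\ge4C_1\epsilon^{-(n-2)}\qquad\text{and}\qquad\ell=D\rho\ge4C_1\epsilon^{-(n-1)}\rho.$$
Therefore $m:=\ell/(4N)\ge1$. We distinguish two cases.

Suppose first that $E$ contains a nonzero $w\in\Lambda$. Then $q(w)$ is an integer of absolute value less than $1$, so $q(w)=0$. After a change of sign, $w\in\mathbf L$. Then $0\le\beta\le1/4\le\ell/2$, and (3) applies.

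Otherwise $E/2$ maps injectively into $\mathbb R^n/\Lambda$. The translates $jmu+E/2$, $j=0,\dots,N$, have total volume greater than $\det\Lambda$, so two of them meet modulo $\Lambda$. This gives a point $w\in\Lambda\cap(jmu+E)$ with $1\le j\le N$. It has the form (1) with
$$3m/4\le m-1/4\le\beta\le\ell/4+1/4\le\ell/2.$$
By (2), $q(w)\ge2\cdot\frac34\cdot\frac12-\frac1{64}>0$. The first coordinate of $w$ is positive, so $w\in\mathbf L$. Finally, (3) holds with $\theta\ge3/(16N)\ge3\epsilon^{n-1}/(32C_1)$. ∎

*Proof of Theorem 2, part 1.* Since $0\in\mathcal S$, we have $\vartheta_{MIP}(\mathcal S)\le0$. It therefore suffices to bound $-\alpha^Tx$ for $x\in\mathcal S$. If $\|x\|<C_0\epsilon^{-(2n-3)}$, the Cauchy–Schwarz inequality does this.

Otherwise take $w$ and $\theta$ from Lemma 2. Then $w=\theta x+(1-\theta)e$ with $\|e\|\le\epsilon$, so $w\in\mathcal S\cap\Lambda$. Admissibility excludes $q(w)=0$, and thus $\theta\ge\epsilon^{n-1}/C_0$. From $\vartheta_{MIP}(\mathcal S)\le\alpha^Tw\le\theta\alpha^Tx+\|\alpha\|$ we conclude that
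$$-\alpha^Tx\le C_0\epsilon^{-(n-1)}\big(|\vartheta_{MIP}(\mathcal S)|+\|\alpha\|\big).\qquad∎$$

**Remark 2.** For a polyhedral cone $\{x:Ax\ge0\}$ with $A$ integral, part 1 holds with $n-1$ in place of $2n-3$, for every convex $X\supseteq B(0,\epsilon)$. To see this, let $N=\lceil C'/\epsilon\rceil^{n-1}$ with $C'$ large in terms of $A$ and $n$. Let $x$ lie in the cone with $\|x\|_\infty\ge2N$, and put $m=\lfloor\|x\|_\infty/(2N)\rfloor$. One coordinate of $mx/\|x\|_\infty$ is an integer. Dirichlet's theorem for the other $n-1$ coordinates gives $w\in\mathbb Z^n$ and $\theta\in[1/(4N),1/2]$ with $\|w-\theta x\|_\infty\le\epsilon/C'$. The entries of $Aw$ are integers greater than $-1$, so $w$ lies in the cone. The proof then ends as above.

We can now decide which rational quadratic cones are stable.

**Corollary 2.** *Every rational quadratic cone $\mathbf K\subseteq\mathbb R^n$, $n\ge3$, is Dirichlet with respect to $\mathbb Z^n$. It is stable if and only if $Q$ has no nontrivial integer zero. In particular, it is never stable for $n\ge5$. When it is not stable, the gap is infinite for some half-space $X$ with $0\in\operatorname{int}(X)$ and some $\alpha$.*

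*Proof.* Let $z\in\mathbf K\cap\mathbb Z^n$ and $r\in\mathbf K$. The Dirichlet condition is trivial if $r$ is a multiple of an integer vector. Otherwise Lemma 2, with $\epsilon\to0$, gives nonzero points $w\in\mathbf K\cap\mathbb Z^n$ whose distance to $\mathbb R_+r$ tends to $0$. The ray contains no nonzero integer point, so $\|w\|\to\infty$. The points $z+w\in\mathbf K$ verify the condition.

Suppose that $Q$ has no nontrivial integer zero. Then $\mathbf K$ is stable at $0$ by part 1 of Theorem 2. Its other integer points are interior points, where Lemma 1 applies.

Suppose instead that $q(w)=0$ for some nonzero $w\in\mathbf L\cap\Lambda$. After an orthogonal map fixing $(1,1,0)$, we have $w=(t_0,0,0)$ with $t_0>0$. The function $2\langle w,\cdot\rangle=2t_0s$ is integer-valued on $\Lambda$. Let $X=\{2t_0s\le1/2\}$. Lattice points of $\mathbf L\cap X$ have $s=0$, and hence $y=0$. However, $\mathbf L\cap X$ contains $(t,1/(4t_0),y)$ for every $y$ and all large $t$. The objective $y_1$ therefore has an infinite gap.

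The statement for $n\ge5$ follows from Meyer's theorem that an indefinite integral form in at least five variables has a nontrivial integer zero [15, Chapter IV]. ∎

**Example 4.** The Lorentz cone $\{\|(x_1,x_2)\|\le x_3\}$ is Dirichlet but not stable. The cone $\{\|(x_1,x_2,x_3)\|\le2x_3\}$ is stable, because $x_1^2+x_2^2=3x_3^2$ has no nontrivial integer solution. A stable cone in $\mathbb R^4$ is given by the form $7x_4^2-x_1^2-x_2^2-x_3^2$.

### 3.2 Matching lower bounds

We need two lemmas. The first gives a long, thin region whose lattice points all lie on one line.

**Lemma 3.** *Let $v\in\Lambda\setminus\{0\}$, and let $V$ be a linear hyperplane not containing $v$. Let $\tau\in V$ be badly approximable for the projection of $\Lambda$ onto $V$ along $v$. There is a $c_1>0$ such that, for all small $\epsilon$, every point of $\Lambda$ within distance $\epsilon$ of the strip*
$$\{av+b\tau:\ a\in\mathbb R,\ |b|\le c_1\epsilon^{-(n-2)}\}$$
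*lies on $\mathbb Rv$.*

*Proof.* The projection $p$ of such a point satisfies $\|p-b\tau\|\le C_2\epsilon$ for some $|b|\le c_1\epsilon^{-(n-2)}$, where $C_2$ is the norm of the projection. For small $\epsilon$, we have $\|p\|\le2c_1\|\tau\|\epsilon^{-(n-2)}$. Hence
$$\|p\|^{1/(n-2)}\operatorname{dist}(p,\mathbb R\tau)\le C_2(2c_1\|\tau\|)^{1/(n-2)}.$$
If $c_1$ is small, bad approximability forces $p=0$. ∎

We will stretch this region by the maps $g_\lambda(t,s,y)=(\lambda t,s/\lambda,y)$, $\lambda>0$, which preserve $q$, $\mathbf L$ and volume. The second lemma returns the stretched lattice to $\Lambda$ with bounded distortion. It is a standard compactness argument (compare [6]).

**Lemma 4.** *Suppose that no nonzero point of $\Lambda$ has $t=0$ and $y=0$. Then there are $\lambda_k\to\infty$ and linear maps $h_k$ preserving $q$ and $\mathbf L$ such that $h_kg_{\lambda_k}\Lambda=\Lambda$ and the norms of $h_k$ and $h_k^{-1}$ are bounded.*

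*Proof.* For primitive $w\in\Lambda$, consider the open set $I_w=\{\lambda>0:\|g_\lambda w\|<1/2\}$. If $I_w$ meets $I_{w'}$, then $q(w)$, $q(w')$ and $\langle w,w'\rangle$ lie in $\frac12\mathbb Z$ and have absolute value less than $1/4$. So all three vanish. A form of signature $(1,n-1)$ does not vanish on any two-dimensional subspace, and hence $w'=\pm w$.

Moreover, each $I_w$ is bounded above. Otherwise $w$ would have $t=0$ and $q(w)=0$, and therefore $y=0$, contrary to the hypothesis.

A half-line is connected, so it cannot be covered by disjoint open sets that are each bounded above. Thus there are $\lambda_k\to\infty$ for which $g_{\lambda_k}\Lambda$ has no nonzero vector shorter than $1/2$. These lattices have the same determinant, so they have bases of uniformly bounded length [2, Chapter V]. The Gram matrices of these bases with respect to $\langle\cdot,\cdot\rangle$ are bounded and have entries in $\frac12\mathbb Z$. After passing to a subsequence, they are all equal.

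Let $f_k$ map the $k$-th basis to the first. Then $f_k$ preserves $q$, and $f_k$ and $f_k^{-1}$ are uniformly bounded. Take $h_k=\pm g_{\lambda_1}^{-1}f_k$, with the sign chosen to preserve $\mathbf L$. ∎

*Proof of Theorem 2, part 2.* Choose $v\in\Lambda$ with $q(v)<0$, and let $V=\{x:\langle v,x\rangle=0\}$. On $V$, the form $q$ has signature $(1,n-2)$. By (F3), we can choose $\tau$ as in Lemma 3 with $q(\tau)>0$. The plane spanned by $v$ and $\tau$ then has signature $(1,1)$. After one fixed linear map preserving $q$ and $\mathbf L$, we may assume that this plane is $\{y=0\}$.

By Lemma 3, there is a $c_2>0$ such that, for small $\epsilon$ and $\mu=c_2\epsilon^{-(n-2)}$, all lattice points of
$$Y_\epsilon=\{(t,s,y):|t|\le\mu,\ |s|\le\mu,\ \|y\|\le\epsilon\}$$
lie on $\mathbb Rv$. Since $q(v)<0$, it follows that $Y_\epsilon\cap\mathbf L\cap\Lambda=\{0\}$. Letting $\epsilon\to0$ also shows that all lattice points with $y=0$ lie on $\mathbb Rv$. None of these, other than $0$, has $t=0$, so Lemma 4 applies.

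Take $\lambda=\lambda_k$ and $h=h_k$ from that lemma, with $k$ large. Define $\epsilon$ by $\lambda=\mu/\epsilon=c_2\epsilon^{-(n-1)}$. Then
$$g_\lambda Y_\epsilon=\{(t,s,y):|t|\le c_2^2\epsilon^{-(2n-3)},\ |s|\le\epsilon,\ \|y\|\le\epsilon\}.$$
This set contains $B(0,\epsilon)$ and the point $(c_2^2\epsilon^{-(2n-3)},0,0)\in\mathbf L$.

Let $X=hg_\lambda Y_\epsilon$. The map $hg_\lambda$ preserves both $\mathbf L$ and $\Lambda$, so $X\cap\mathbf L\cap\Lambda=\{0\}$. Since $h^{-1}$ is uniformly bounded, there is a $c_3>0$, independent of $k$, such that $X\supseteq B(0,c_3\epsilon)$ and $\mathbf L\cap X$ contains a point $x$ with $\|x\|\ge c_3\epsilon^{-(2n-3)}$. Thus $X$ is $c_3\epsilon$-admissible. For $\alpha=-x/\|x\|$, the gap is at least $\|x\|$. ∎

*Proof of Theorem 2, part 3.* Choose $v\in\Lambda\cap\operatorname{int}(\mathbf L)$, and choose $V$ and $\tau$ as in Lemma 3. Fix a small $\epsilon$. For large $a$, the point $x=av+c_1\epsilon^{-(n-2)}\tau$ lies in $\mathbf L$. Let
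$$X=\{\theta x+e:\ 0\le\theta\le1,\ \|e\|\le\epsilon\},\qquad\alpha=-x/\|x\|.$$
By Lemma 3, all lattice points of $X$ lie on $\mathbb Rv$, so $X$ is $\epsilon$-admissible.

If $\theta x+e$ is such a lattice point, projecting along $v$ gives $\theta c_1\epsilon^{-(n-2)}\|\tau\|\le C_2\epsilon$. That is, $\theta\le C_3\epsilon^{n-1}$, with $C_3$ independent of $a$ and $\epsilon$. For large $a$, we obtain
$$|\vartheta_{MIP}(\mathcal S)|\le C_3\epsilon^{n-1}\|x\|+\epsilon\le2C_3\epsilon^{n-1}\|x\|.$$
Also $\vartheta(\mathcal S)\le-\|x\|$. If $\epsilon$ is small enough that $4C_3\epsilon^{n-1}\le1$, then
$$\mathbf{IG}(\mathcal S)\ge\frac{\|x\|}2\ge\frac{\epsilon^{-(n-1)}}{4C_3}\,|\vartheta_{MIP}(\mathcal S)|.$$
The gap tends to infinity as $a\to\infty$. ∎

## 4 Concluding Remarks

The Dirichlet property controls mixed-integer points along rays. An objective can also be unbounded along a parabola while being constant on every recession ray, and this is why the property does not guarantee a finite gap. Theorem 1 gives the exact replacement for arbitrary convex sets and any number of continuous variables. For a closed convex cone $P$, its condition (a) says that the sum of the dual cone and $W^\perp$ is closed, a question familiar from conic duality [3, 5].

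Theorem 2 is narrower. It concerns pure integer programs and balls centered at the apex, and we have not tracked how its constants depend on $n$ and $Q$. Example 3 shows that some arithmetic hypothesis on the cone is needed for any polynomial estimate. We leave open the optimal exponents in the presence of continuous variables, and for stable cones defined by rational polynomials of higher degree.
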